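\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cQ}{{\mathcal Q}}

\begin{document}
\begin{frontmatter}
\title{Matching Representations of Antimatroids:\\ Worst-Case Size and a Unified Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kawase and Yamaguchi characterized antimatroids as the set families induced by stable matchings, and also by maximum-weight matchings, in simple bipartite graphs.
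We show that, for both kinds of matchings, $\Theta(2^n/\sqrt n)$ vertices and $\Theta(\sqrt n\,2^n)$ edges are necessary in the worst case and always sufficient to represent an antimatroid on $n$ elements.
We also give the unified framework they asked for.
It admits a matroid constraint on one side of the graph, and the lattices it then induces are exactly the finite semimodular lattices.
\end{abstract}
\end{frontmatter}

\section{Introduction}
An \emph{antimatroid} on a finite set $V$ is a nonempty family $\cF\subseteq 2^V$ that is closed under unions and in which every nonempty member $X$ has an element $v$ with $X-v\in\cF$; see \cite{KLS1991} for background.
Antimatroids, or equivalently convex geometries, have several universal models.
Kashiwabara, Nakamura, and Okamoto \cite{KNO2005} obtained all of them from point sets in Euclidean space, and Koshevoy \cite{koshevoy1999} obtained them from path-independent choice functions.

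Stable matchings \cite{GS1962} have their own line of representation theorems.
Blair \cite{blair1984} realized every finite distributive lattice as the lattice of stable matchings of an instance, and En and Faenza \cite{EF2025} realized every finite lattice by allowing path-independent choice functions.
Those results concern the stable matchings of a fixed population.

Kawase and Yamaguchi \cite{KY2019} let the population vary.
Given a bipartite graph with sides $U$ and $V$, they recorded, for each $W\subseteq U$, the subset of $V$ covered by a stable matching between $W$ and $V$.
They proved that these subsets form an antimatroid, that every antimatroid arises in this way, and that both statements also hold for maximum-weight matchings.
For $|V|=n$, their representations have up to $2^n-1$ vertices in $U$ and up to $n2^{n-1}$ edges.
By counting antimatroids they showed that $2^{n-O(\log n)}$ bits are needed, which leaves the polynomial factor undetermined.
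They treated the two kinds of matchings by different arguments, and posed the problem of finding a unified framework in which a map from $2^U$ to $2^V$ induces an antimatroid.

We strengthen both directions of their theorem.
First, we determine the worst-case size of a representation up to a constant factor (Theorem~\ref{thm:size}).
Every antimatroid on $n$ elements has representations of both kinds with $|U|=O(2^n/\sqrt n)$ and $O(\sqrt n\,2^n)$ edges.
For some antimatroid, both orders of magnitude are necessary in every representation of either kind on a simple graph, even with arbitrary real weights.
The upper bound follows by pruning the construction of \cite{KY2019} and applying a theorem of Kleitman \cite{kleitman1976}.
The lower bound is the main work.
Since there are only $2^{O(2^n/\sqrt n)}$ union-closed families on $V$ \cite{alekseev1989}, it shows that the number of edges needed is $\Omega(n)$ times the number of bits needed to specify an antimatroid.

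Second, we give a unified framework.
We consider \emph{markets} in which each vertex of $U$ ranks its edges strictly and takes at most one, while the other side selects, in a substitutable way, a matroid basis of the edges offered to it.
Stable matchings and maximum-weight matchings are both special cases (Propositions~\ref{prop:sm} and~\ref{prop:mm}).
Every market induces an analogue of an antimatroid among the flats of the matroid, and every such analogue is induced (Theorems~\ref{thm:induce} and~\ref{thm:rep}).
The free matroid gives the theorems of \cite{KY2019}, and general matroids give exactly the finite semimodular lattices (Theorem~\ref{thm:lattice}).

Section~\ref{sec:pre} introduces markets and relates them to the two kinds of matchings.
Section~\ref{sec:rep} deals with representations and their size, and Section~\ref{sec:induce} identifies the families that markets induce.
Two standard estimates are proved in the appendix.

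\section{Preliminaries}\label{sec:pre}
Let $G=(U,V;E)$ be a finite bipartite graph, possibly with parallel edges.
We call $U$ the \emph{left} side and $V$ the \emph{right} side.
For $S\subseteq E$, let $\partial_U S$ and $\partial_V S$ be its sets of left and right ends.
Let $S_u$ be the set of edges of $S$ at $u\in U$, and let $S_W\coloneqq\bigcup_{u\in W}S_u$ for $W\subseteq U$.

The set $V$ carries a loopless matroid with rank function $r$ and closure operator $\cl$.
We write $X\vee Y\coloneqq\cl(X\cup Y)$ and $\sigma(S)\coloneqq\cl(\partial_V S)$.
An edge set is \emph{independent} if its edges have distinct right ends and these ends form an independent set.
The independent edge sets form a matroid on $E$.
A \emph{matching} is an independent edge set with at most one edge at each left vertex.

\begin{definition}
An \emph{antimatroid of flats} is a family $\cF$ of flats that contains $\emptyset$, is closed under $\vee$, and in which every nonempty member $X$ contains a member of rank $r(X)-1$.
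\end{definition}

For the \emph{free} matroid, in which every set is independent, these are the usual notions of matching and antimatroid.

\subsection{Markets}
\begin{definition}
A \emph{market} consists of $G$, the matroid on $V$, a strict order on each $E_u$ (the \emph{list} of $u$, best edge first), and a function $\Ch\colon 2^E\to 2^E$ with $\Ch(S)\subseteq S$.
With $\Rej(S)\coloneqq S\setminus\Ch(S)$, we require the following.
\begin{itemize}
\item[(M1)] If $S\subseteq S'$, then $\Rej(S)\subseteq\Rej(S')$.
\item[(M2)] $\Ch(S)$ is independent and $\sigma(\Ch(S))=\sigma(S)$.
\end{itemize}
\end{definition}

Condition (M1) is substitutability.
For example, a total order on $E$ defines the \emph{greedy} choice function, which rejects $e\in S$ if and only if its right end is spanned by the right ends of the earlier edges of $S$.
This function satisfies both conditions.

We describe deferred acceptance by fixed points, following Fleiner \cite{fleiner2003} and Hatfield and Milgrom \cite{HM2005}.
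A \emph{truncation} is a set $T\subseteq E$ such that each $T_u$ is an initial segment of the list of $u$.
Put
\[
\Gamma_T(S)\coloneqq\{\,e\in T\mid\text{every edge before $e$ in its list belongs to }\Rej(S)\,\}.
\]
Thus $S\subseteq T$ is a fixed point of $\Gamma_T$ if and only if, for each $u$, either $S_u=T_u\subseteq\Rej(S)$, or $S_u$ is a nonempty initial segment of $T_u$ whose last edge is its only edge in $\Ch(S)$.
In that case $\Ch(S)$ is a matching.
By (M1), $\Gamma_T(S)$ is monotone in both $S$ and $T$, so iteration from $\emptyset$ reaches a least fixed point $\Pi(T)$.
Define
\[
K(T)\coloneqq\partial_U\Ch(\Pi(T)),\qquad \Phi(T)\coloneqq\sigma(\Pi(T)).
\]
By (M2), $|K(T)|=r(\Phi(T))$.

\begin{definition}
A market \emph{induces} the map $F(W)\coloneqq\Phi(E_W)$ $(W\subseteq U)$ and the family $\{\,F(W)\mid W\subseteq U\,\}$.
\end{definition}

For $X\subseteq V$, let $T^X$ be the largest truncation whose right ends all lie in $X$.
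Part (a) below is a form of the rural hospitals theorem \cite{fleiner2003,HM2005}.
Parts (d) and (e) develop the truncation argument that \cite{KY2019} used for stable matchings.

\begin{lemma}\label{lem:basic}
Let a market induce the map $F$ and the family $\cF$, and let $T\subseteq T'$ be truncations.
\begin{itemize}
\item[(a)] Every fixed point $S$ of $\Gamma_T$ satisfies $\sigma(S)=\Phi(T)$.
\item[(b)] $\Pi(T)\subseteq\Pi(T')$, and hence $\Phi(T)\subseteq\Phi(T')$.
\item[(c)] If $u\in K(T')\setminus K(T)$, then $T_u\ne T'_u$.
\item[(d)] $F(K(T))=\Phi(T)$. In particular, $\Phi(T)\in\cF$.
\item[(e)] For every flat $X$, the set $\Phi(T^X)$ lies in $X$ and contains every member of $\cF$ that lies in $X$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\Pi(T)\subseteq S$.
If $u\notin K(T)$, then $T_u\subseteq\Rej(\Pi(T))\subseteq\Rej(S)$.
Hence $r(\sigma(S))=|\Ch(S)|\le|K(T)|=r(\Phi(T))$.
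As the flat $\sigma(S)$ contains the flat $\Phi(T)$, they are equal.

(b) This follows by comparing the two iterations from $\emptyset$.

(c) If $u\notin K(T)$, then $T_u\subseteq\Rej(\Pi(T))\subseteq\Rej(\Pi(T'))$.
So an edge of $\Ch(\Pi(T'))$ at $u$ must lie in $T'_u\setminus T_u$.

(d) Let $S=\Pi(T)$ and $W=K(T)$, so that $\Ch(S)\subseteq S_W\subseteq S$.
Then $\Ch(S)\subseteq\Ch(S_W)$ by (M1), and equality holds by (M2).
It follows that $S_W$ is a fixed point of $\Gamma_{E_W}$.
By (a), $F(W)=\sigma(S_W)=\Phi(T)$.

(e) The inclusion $\Phi(T^X)\subseteq X$ holds because $X$ is a flat.
Suppose that $F(W)\subseteq X$.
Then $S=\Pi(E_W)$ is a truncation contained in $T^X$, and it is a fixed point of $\Gamma_S$.
By (a) and (b), $F(W)=\sigma(S)=\Phi(S)\subseteq\Phi(T^X)$.
\end{proof}

\subsection{Stable Matchings}
A \emph{stable matching instance} consists of a simple graph $G$, the matroid on $V$, a list for each left vertex, and a total order on $E$ expressing the preferences of the right side.
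A matching $M\subseteq E_W$ is \emph{stable for $W$} if each $e\in E_W\setminus M$ either comes after an edge of $M$ in its list, or has its right end spanned by the edges of $M$ that precede $e$ in the total order.
These are matroid kernels in the sense of Fleiner \cite{fleiner2003}.
For the free matroid, only the order among edges with a common right end matters, and we recover the stable matchings of \cite{GS1962}.

\begin{proposition}\label{prop:sm}
Let $F$ be induced by the market with the given lists and the greedy choice function.
For every $W\subseteq U$ a stable matching exists, and each stable matching $M$ for $W$ satisfies $\sigma(M)=F(W)$.
\end{proposition}
\begin{proof}
An edge rejected by the greedy rule is spanned by earlier chosen edges, so $\Ch(\Pi(E_W))$ is stable.
Given a stable $M$, let $S$ consist of the edges of $E_W$ that do not come after an edge of $M$ in their lists.
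Stability gives $\Ch(S)\subseteq M$, and (M2) then gives $\Ch(S)=M$.
Thus $S$ is a fixed point of $\Gamma_{E_W}$, and Lemma~\ref{lem:basic}(a) applies.
\end{proof}

\subsection{Maximum-Weight Matchings}
A \emph{weighted matching instance} consists of a simple graph $G$, the matroid on $V$, and weights $w\colon E\to\mathbb R$ under which distinct matchings have distinct weights.
This includes lexicographic tie-breaking as used in \cite{KY2019}, since comparing incidence vectors lexicographically amounts to a small perturbation of $w$.
The instance induces the map $W\mapsto\sigma(M^*_W)$, where $M^*_W$ is the heaviest matching in $E_W$.

We turn it into a market by letting the two ends of an edge divide its weight in small steps.
This device comes from Crawford and Knoer \cite{CK1981}; see also \cite{DGS1986}.

\begin{proposition}\label{prop:mm}
The map induced by a weighted matching instance is induced by a market on the same matroid, whose graph is obtained by replacing each edge with zero or more parallel copies.
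\end{proposition}
\begin{proof}
Choose $\varepsilon>0$ so that the weights of distinct matchings differ by more than $2\varepsilon|U|$, and put $k(e)\coloneqq\lfloor w(e)/\varepsilon\rfloor$.
Replace $e$ by copies $(e,s)$ for the integers $1\le s\le k(e)$.
Order each list by decreasing $s$.
Call $k(e)-s\ge0$ the \emph{value} of $(e,s)$, and let $\Ch$ be greedy for decreasing value.
Ties in both orders are broken in a fixed way.

Fix $W$, and let $S$ be the least fixed point for the full lists of $W$.
Let $M$ be the matching of $G$ underlying $\Ch(S)$.
Let $s_u$ be the second coordinate of the copy chosen at $u$, with $s_u=0$ if there is none.
For every $e=(u,v)\in M^*_W$ with $k(e)>s_u$, the copy $(e,s_u+1)$ belongs to $S$.
These copies form an independent set, and the greedy choice has maximum total value among the independent subsets of $S$.
The other edges of $M_W^*$ have $k(e)-s_u-1<0$, so
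\[
\sum_{e=(u,v)\in M^*_W}(k(e)-s_u-1)\le k(M)-\sum_{u\in W}s_u .
\]
Hence $k(M^*_W)\le k(M)+|U|$, which gives $w(M^*_W)\le w(M)+2\varepsilon|U|$.
By the choice of $\varepsilon$, we have $M=M^*_W$.
\end{proof}

We call an instance of either kind \emph{ordinary} if its matroid is free.
These are the instances of \cite{KY2019}.

\section{Matching Representations and Their Size}\label{sec:rep}
\subsection{Representation by Join-Irreducible Members}
Let $\cF$ be an antimatroid of flats.
A nonempty member is \emph{join-irreducible} if it is not the join of the members it properly contains.
Every member is the join of the join-irreducible members it contains.
We adapt the construction of \cite{KY2019} by keeping only these members as left vertices.

\begin{theorem}\label{thm:rep}
Every antimatroid of flats $\cF$ is induced by a stable matching instance and by a weighted matching instance on the same graph.
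This graph has one left vertex, of degree $r(P)$, for each join-irreducible member $P$ of $\cF$.
\end{theorem}
\begin{proof}
Let $U$ be the set of join-irreducible members.
For $P\in U$, choose a chain $\emptyset=P_0\subset\dots\subset P_k=P$ in $\cF$ with $r(P_i)=i$, and choose $v_i\in P_i\setminus P_{i-1}$.
Then $\cl(\{v_1,\dots,v_i\})=P_i$.
Give $P$ the list $(P,v_1),\dots,(P,v_k)$.
Order $E$ by concatenating the lists in nondecreasing order of $r(P)$, and give the $i$th edge of $E$ the weight $2^{-i}$.

For $W\subseteq U$, scan $E_W$ in this order and take each edge whose addition leaves a matching.
The result $M_W$ is stable for $W$ by construction.
It is also the heaviest matching in $E_W$, because each edge outweighs all later edges together.
Scanning the list of $P$ changes the current span $X$ to $X\vee P_i$, where $(P,v_i)$ is the edge taken, or $i=k$ if none is taken.
Hence $\sigma(M_W)\in\cF$.

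Conversely, let $Y\in\cF$ and $W=\{\,P\in U\mid P\subseteq Y\,\}$.
We show by induction that the span contains $P$ once the list of $P\in W$ has been scanned.
The flat $P_{k-1}$ is a join of members of $W$ of smaller rank, so it is already spanned when $P$ is reached.
Thus either $v_k$ is also spanned or $(P,v_k)$ is taken, as required.
All right ends of $E_W$ lie in $Y$, and therefore $\sigma(M_W)=Y$.
\end{proof}

For the rest of this section the matroid is free and $|V|=n$.

\begin{theorem}[Kleitman \cite{kleitman1976}]\label{thm:kleitman}
A family of subsets of an $n$-element set with no three distinct members $X$, $Y$, $X\cup Y$ has $O(2^n/\sqrt n)$ members.
\end{theorem}

\begin{theorem}\label{thm:size}
\begin{itemize}
\item[(a)] Every antimatroid on $n$ elements is induced by an ordinary stable matching instance and by an ordinary weighted matching instance with $O(2^n/\sqrt n)$ left vertices and $O(\sqrt n\,2^n)$ edges.
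\item[(b)] For every sufficiently large $n$, there is an antimatroid on $n$ elements such that every ordinary instance of either kind inducing it has $\Omega(2^n/\sqrt n)$ left vertices and $\Omega(\sqrt n\,2^n)$ edges.
\end{itemize}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:rep}, since the join-irreducible members satisfy the hypothesis of Theorem~\ref{thm:kleitman}.
For (b), we build an antimatroid around a random family $\cD$.
We then show that any instance inducing it either devotes separate left vertices to $\Omega(2^n/\sqrt n)$ particular sets, or has a very small subinstance that identifies many members of $\cD$.
The randomness of $\cD$ rules out the second alternative.

\subsection{Passing to a Subinstance}
Let a market induce the map $F$ and the family $\cF$.
For $X\subseteq V$, write $K_X\coloneqq K(T^X)$, and note that $|K_X|\le n$.
We say that $u$ \emph{leaves $X$ at $v$} if the list of $u$ has an edge ending outside $X$ and the first such edge ends at $v$.

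\begin{lemma}\label{lem:leave}
If $u$ leaves $X$ at $v$ and no $X'\in\cF$ satisfies $v\in X'\subseteq X+v$, then $u\in K_X$.
\end{lemma}
\begin{proof}
Let $e$ be the first edge in the list of $u$ outside $T^X$, and put $T=T^X+e$.
If $u\notin K_X$, then $T^X_u\subseteq\Rej(\Pi(T^X))\subseteq\Rej(\Pi(T))$, so $e\in\Pi(T)$.
Then $v\in\Phi(T)\subseteq X+v$, while $\Phi(T)\in\cF$ by Lemma~\ref{lem:basic}(d).
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $P\in\cF$ and $Y\subseteq V$.
Suppose that $W\subseteq U$ contains $K_Y$ and every vertex that leaves $P\cap Y$ at an element of $P\setminus Y$.
Then $P\subseteq F(W')\subseteq P\cup Y$ for some $W'\subseteq W$.
\end{lemma}
\begin{proof}
Put $T=T^P\cup T^Y$ and $W'=K(T)$.
By Lemma~\ref{lem:basic}(b), (d), and (e), we have $P=\Phi(T^P)\subseteq\Phi(T)=F(W')\subseteq P\cup Y$.
If $u\in W'\setminus K_Y$, then Lemma~\ref{lem:basic}(c) shows that $T^P_u$ is longer than $T^Y_u$.
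So $u$ leaves $P\cap Y$ at an element of $P\setminus Y$, and $u\in W$.
\end{proof}

\subsection{An Antimatroid with No Small Representation}
Let $n$ be sufficiently large, and let $p=2^b$ be the power of two with $n^{1/10}\le p<2n^{1/10}$.
Set
\begin{gather*}
j=50,\qquad \ell=bp,\qquad m=\lfloor n^{1/4}\rfloor,\qquad d=\lfloor n^{1/3}\rfloor,\qquad c=n-\ell-m-1,\\
\lambda=\lfloor c/2\rfloor,\qquad \mu=\lfloor m/2\rfloor,\qquad g=\lfloor\sqrt m\rfloor,\qquad q=(\ell+1)g.
\end{gather*}
These choices give
\[
q\log n=o(m),\qquad m=o(d),\qquad d^2\log n=o(n),\qquad \binom pj=\Theta(n^5).
\]
Partition $V$ into sets $A,B,C$ of sizes $\ell,m,c$ and one further element $t$.
Split $A$ into blocks $A_1,\dots,A_p$ of size $b$, as in the tribes function of Ben-Or and Linial \cite{BL1990}, and fix distinct elements $x_1,\dots,x_p\in B$.

On $C$ we use a substitute for cardinality, constructed in Appendix~\ref{app:cover}.

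\begin{lemma}\label{lem:cover}
There are a family $\cQ\subseteq2^C$ with $|\cQ|\le n2^{c-d}$ and a nondecreasing function $\varphi\colon2^C\to\mathbb Z$ with the following properties.
\begin{itemize}
\item[(a)] Every $Z\subseteq C$ with $\lambda\le|Z|\le\lambda+q$ lies in some $Q\in\cQ$ with $\varphi(Q)\le|Z|$. In particular, $\varphi(Z)\le|Z|$.
\item[(b)] Uniformly for $\lambda<h\le\lambda+q$, all but an $o(1)$ fraction of the $h$-subsets $Z$ of $C$ satisfy $\varphi(Z)=h$.
\end{itemize}
\end{lemma}

For $X\subseteq V$ and $Z\subseteq C$, define
\begin{align*}
J(X)&\coloneqq\{\,x_i\mid X\cap A_i=\emptyset\,\},\qquad X^\circ\coloneqq X\setminus J(X),\\
\delta(X)&\coloneqq\lambda+1+|A\setminus X|+(\ell+1)\max\{0,\ \mu-|X\cap B|\},\\
\kappa(Z)&\coloneqq\mu+j-\left\lfloor\frac{|Z|-\lambda-1}{\ell+1}\right\rfloor.
\end{align*}
The map $X\mapsto X^\circ$ is nondecreasing, while $\delta$ and $\kappa$ are nonincreasing.
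Let $\cD\subseteq2^B$ be a family to be chosen below.
We call $X$ \emph{high} if $\varphi(X\cap C)\ge\delta(X)$.
We say that $X$ \emph{admits $t$} if $|X\cap B|>\kappa(X\cap C)$, or if $|X\cap B|=\kappa(X\cap C)$ and $X\cap B\in\cD$.
Both properties pass to supersets, and neither depends on whether $t\in X$.
Let $\cF$ consist of the sets $X\subseteq V$ such that
\begin{itemize}
\item[(F1)] $X=X^\circ$ or $X^\circ$ is high, and
\item[(F2)] $t\notin X$ or $X$ admits $t$.
\end{itemize}

\begin{lemma}
The family $\cF$ is an antimatroid.
\end{lemma}
\begin{proof}
We have $\emptyset\in\cF$.
Let $X=X_1\cup X_2$ with $X_1,X_2\in\cF$.
If $X$ meets $J(X)$, then one of the two sets, say $X_1$, meets $J(X)\subseteq J(X_1)$.
So $X_1^\circ$ is high, and hence so is $X^\circ$.
If $t\in X$, then $X_1$ or $X_2$ admits $t$, and hence so does $X$.
Thus $X\in\cF$.

From a nonempty $X\in\cF$, delete an element of the first of the sets $\{t\}$, $J(X)$, $B$, $A\cup C$ that meets $X$.
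In the first two cases, the highness of $X^\circ$ is unaffected and $J(X)$ does not change.
In the last two cases, the resulting set $X'$ satisfies $X'=(X')^\circ$.
So (F1) is preserved, and the resulting set avoids $t$.
\end{proof}

It remains to choose $\cD$.
For $\cE\subseteq2^V$ and $Z\subseteq C$, put
\[
\cE[Z]\coloneqq\{\,D\subseteq B\mid |D|=\kappa(Z),\ \ t\in X\subseteq (Z\cup A\cup D)+t\text{ for some }X\in\cE\,\}.
\]
By (F2), if $\cE\subseteq\cF$ then $\cE[Z]\subseteq\cD$.
Call $\cE$ \emph{cheap} if it is induced by an ordinary instance of either kind with at most $2^m/n^3$ left vertices.
A \emph{marked $h$-set} is a pair $(D,J)$ with $D\subseteq B$, $|D|=h$, $J\subseteq D\cap\{x_1,\dots,x_p\}$, and $|J|=j$.

\begin{lemma}\label{lem:random}
There is a family $\cD\subseteq2^B$ with the following properties.
\begin{itemize}
\item[(a)] For every $h$, at least half of the marked $h$-sets $(D,J)$ have $D\in\cD$.
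\item[(b)] If $\cE$ is cheap, $Z\subseteq C$, and $\cE[Z]\subseteq\cD$, then $|\cE[Z]|<2^m/m$.
\end{itemize}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:count}, the number of pairs $(\cE,Z)$ with $\cE$ cheap is at most $2^{c+O(m2^m/n)}=2^{o(2^m/m)}$.
Color the subsets of $B$ with two colors, uniformly and independently.
A family of at least $2^m/m$ sets is monochromatic with probability at most $2^{1-2^m/m}$.
So there is a coloring in which no $\cE[Z]$ of that size, with $\cE$ cheap, is monochromatic.
For each $h$, put into $\cD$ the $h$-sets of one color, selected so that (a) holds.
The members of $\cE[Z]$ all have the same size, so (b) follows.
\end{proof}

\subsection{Proof of the Lower Bound}
Fix $\cD$ as in Lemma~\ref{lem:random}, and fix an ordinary instance inducing $\cF$.
By Proposition~\ref{prop:sm} or~\ref{prop:mm}, its map $F$ is induced by a market; lists and the sets $K_X$ refer to this market.
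If the list of $u$ contains an edge to $x_i$, let $N(u,i)$ be the set of right ends of the edges before the first such edge.

Call $X$ a \emph{trap for $i$} if $X$ is not high and is disjoint from $A_i+x_i$.
In that case, a set $X'$ with $x_i\in X'\subseteq X+x_i$ has $X'\ne(X')^\circ\subseteq X$, so it violates (F1).
By Lemma~\ref{lem:leave},
\begin{equation}\label{eq:trap}
\text{if $X$ is a trap for $i$ and $N(u,i)\subseteq X$, then $u\in K_X$.}
\end{equation}

Let $U^*$ be the union of the sets $K_X$ over all $X\subseteq V-t$ with $X\cap C\in\cQ$.
Then $|U^*|\le n^22^{\ell+m+c-d}$.
Call $Z\subseteq C$ \emph{spoiled} if it is obtained by adding at most $q$ elements to $N(u,i)\cap C$, for some $u\in U^*$ and some $i$.
The number of spoiled sets is at most
\[
|U^*|\,p\,n^q\le2^{c-d+O(m)}=o(2^c/\sqrt n).
\]
Call $Z$ \emph{good} if $\lambda<|Z|\le\lambda+q$, $\varphi(Z)=|Z|$, and $Z$ is not spoiled.
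As $q=o(\sqrt n)$, Lemma~\ref{lem:cover}(b) shows that there are $\Omega(2^c/\sqrt n)$ good sets of each size in this range.

A \emph{candidate} is a set $R\subseteq V-t$ such that $R\cap C$ is good and
\[
R=R^\circ,\qquad |J(R)|=j,\qquad \mu-g<|R\cap B|\le\mu,\qquad |R\cap C|=\delta(R).
\]
Deleting an element of $A\cup B$ from a subset of $R$ strictly increases $\delta$.
Hence
\begin{equation}\label{eq:proper}
|N\cap C|<\delta(N)\quad\text{for every proper subset $N$ of a candidate.}
\end{equation}
In particular, no candidate properly contains another.

\begin{lemma}\label{lem:many}
There are $\Omega(2^n/\sqrt n)$ candidates.
\end{lemma}
\begin{proof}
A uniformly random subset of $A$ misses each block independently with probability $1/p$.
It misses exactly $j$ blocks with probability tending to $1/(e\cdot j!)$, so there are $\Omega(2^\ell)$ choices of $R\cap A$.
Next, $R\cap B$ is a subset of the $(m-j)$-set $B\setminus J(R)$.
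It may have any of $g$ sizes, each within $O(\sqrt m)$ of $(m-j)/2$, which gives $\Omega(2^m)$ choices.
These choices determine $\delta(R)\in\{\lambda+1,\dots,\lambda+q\}$, and there are $\Omega(2^c/\sqrt n)$ good sets of that size.
\end{proof}

We say that $u$ \emph{owns} a candidate $R$ if $R=N(u,i)$ for some $i$.
The sets $N(u,i)$ of a given $u$ form a chain, so each left vertex owns at most one candidate.
The next lemma shows that an unowned candidate can be served by few left vertices.

\begin{lemma}\label{lem:unowned}
For each good $Z$ there is a set $U_Z\subseteq U$ of size at most $2^{o(m)}$ with the following property.
Let $R$ be an unowned candidate with $R\cap C=Z$ such that $D\coloneqq(R\cap B)\cup J(R)$ belongs to $\cD$.
Then $|D|=\kappa(Z)$, and some $W'\subseteq U_Z\cup K_{R\cup A}$ satisfies
\[
t\in F(W')\subseteq(Z\cup A\cup D)+t.
\]
\end{lemma}
\begin{proof}
For a $\lambda$-subset $Z'$ of $Z$ and $1\le i\le p$, put
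\[
X(Z',i)\coloneqq Z'\cup(A\setminus A_i)\cup(B-x_i).
\]
This is a trap for $i$, because $\varphi(Z')\le\lambda$ and $\delta$ always exceeds $\lambda$.
Let $U_Z$ be the union of the sets $K_{X(Z',i)}$.
Then $|U_Z|\le n\,p\,n^q=2^{o(m)}$.

Let $R$ be as stated, and let $k=|R\cap B|$.
From
\begin{equation}\label{eq:digits}
|Z|-\lambda-1=|A\setminus R|+(\ell+1)(\mu-k),\qquad 0\le|A\setminus R|\le\ell,
\end{equation}
we get $\kappa(Z)=k+j=|D|$.
Put $P\coloneqq(R\cup J(R))+t$ and $Y\coloneqq R\cup A$.
The set $P^\circ=R+t$ is high since $\varphi(Z)=|Z|=\delta(R)$, and $P$ admits $t$ since $D\in\cD$.
Hence $P\in\cF$.
We also have $P\cap Y=R$ and $P\cup Y=(Z\cup A\cup D)+t$.
By Lemma~\ref{lem:replace}, it suffices to show that every $u$ leaving $R$ at an element of $J(R)+t$ belongs to $U_Z\cup K_Y$.

Suppose that $u$ leaves $R$ at $t$.
Then it also leaves $Y$ at $t$.
Since $|Y\cap B|=k<\kappa(Z)$, no subset of $Y+t$ admits $t$.
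So $u\in K_Y$ by Lemma~\ref{lem:leave}.

Suppose that $u$ leaves $R$ at $x_i\in J(R)$.
Then $N\coloneqq N(u,i)$ is a subset of $R$ and thus avoids $A_i+x_i$.
It is a proper subset because $R$ is unowned.
Assume that $|N\cap C|\ge\lambda$.
By Lemma~\ref{lem:cover}(a) and \eqref{eq:proper}, there is $Q\in\cQ$ containing $N\cap C$ with
\[
\varphi(Q)\le|N\cap C|<\delta(N)=\delta(N\cup Q).
\]
So $N\cup Q$ is a trap for $i$, and $u\in U^*$ by \eqref{eq:trap}.
As $|Z\setminus N|\le q$, the set $Z$ is then spoiled, a contradiction.
Therefore $|N\cap C|<\lambda$, and $N\subseteq X(Z',i)$ for some $\lambda$-subset $Z'$ of $Z$.
By \eqref{eq:trap}, $u\in U_Z$.
\end{proof}

\begin{lemma}\label{lem:owned}
For each good $Z$, at least a quarter of the candidates $R$ with $R\cap C=Z$ are owned.
\end{lemma}
\begin{proof}
Suppose not; in particular, such candidates exist.
By \eqref{eq:digits}, the size of $Z$ determines both $|R\cap A|$ and $k=|R\cap B|$.
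Map each of these candidates to the marked $(k+j)$-set $((R\cap B)\cup J(R),\,J(R))$.
A preimage of $(D,J)$ is specified by a subset of $A$ of the prescribed size that misses exactly the blocks $A_i$ with $x_i\in J$.
By symmetry among the blocks, all marked $(k+j)$-sets have equally many preimages.
So more than three quarters of them have an unowned preimage.

Call $(D,J)$ \emph{useful} if it has an unowned preimage and $D\in\cD$.
By Lemma~\ref{lem:random}(a), at least a quarter of the $\binom pj\binom{m-j}k$ marked $(k+j)$-sets are useful.

Let $y\coloneqq\bigl\lceil\binom mk/\binom pj\bigr\rceil=O(2^m/n^5)$.
Choose $k$-subsets $B_1,\dots,B_y$ of $B$ uniformly and independently, and put
\[
W\coloneqq U_Z\cup\bigcup_{s=1}^yK_{Z\cup A\cup B_s},\qquad \cE\coloneqq\{\,F(W')\mid W'\subseteq W\,\}.
\]
Then $|W|\le2^{o(m)}+ny\le2^m/n^3$.
The family $\cE$ is induced by the original ordinary instance restricted to $W\cup V$, so it is cheap.
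Since $\cE\subseteq\cF$, we have $\cE[Z]\subseteq\cD$.
Lemma~\ref{lem:random}(b) therefore gives $|\cE[Z]|<2^m/m$ for every outcome.

On the other hand, if $(D,J)$ is useful and $D\setminus J$ is one of the $B_s$, then $D\in\cE[Z]$ by Lemma~\ref{lem:unowned}.
Suppose that $D$ occurs in $\nu$ useful pairs, so that $\nu\le\binom pj$.
Then $D\in\cE[Z]$ with probability at least
\[
1-\Bigl(1-\nu\Big/\binom mk\Bigr)^y\ \ge\ 1-\exp\Bigl(-\nu\Big/\binom pj\Bigr)\ \ge\ \frac{\nu}{2\binom pj}.
\]
Summing over $D$, the expectation of $|\cE[Z]|$ is at least $\frac18\binom{m-j}k=\Omega(2^m/\sqrt m)$.
For large $n$ this exceeds $2^m/m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
By Lemmas~\ref{lem:many} and~\ref{lem:owned}, $\Omega(2^n/\sqrt n)$ candidates are owned, and different candidates have different owners.
An owner of $R$ is adjacent in the original graph to every element of $R$, and $|R|>\lambda=\Omega(n)$.
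All estimates above are uniform in the instance, so both bounds follow.
\end{proof}

\section{Antimatroids and Lattices Induced by Markets}\label{sec:induce}
We return to an arbitrary loopless matroid on $V$.

\subsection{Antimatroids Induced by Markets}
\begin{theorem}\label{thm:induce}
The family induced by a market is an antimatroid of flats.
In particular, it is an antimatroid when the matroid is free.
\end{theorem}
\begin{proof}
Let $F$ and $\cF$ be the induced map and family.
We have $F(\emptyset)=\emptyset$.
Let $X_1,X_2\in\cF$ and $X=X_1\vee X_2$.
By Lemma~\ref{lem:basic}(e), the flat $\Phi(T^X)$ lies in $X$ and contains $X_1\cup X_2$.
So it equals $X$, and $X\in\cF$ by Lemma~\ref{lem:basic}(d).

Now let $X\in\cF$ be nonempty.
By Lemma~\ref{lem:basic}(d), $X=F(W)$ for some $W$ with $|W|=r(X)\ge1$, and then $K(E_W)=W$.
Take $u\in W$.
Lemma~\ref{lem:basic}(c), applied to $E_{W-u}\subseteq E_W$, gives $K(E_{W-u})=W-u$.
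Hence $F(W-u)$ has rank $r(X)-1$, and it lies in $X$ by Lemma~\ref{lem:basic}(b).
\end{proof}

With Propositions~\ref{prop:sm} and~\ref{prop:mm}, this single argument covers both kinds of matchings.
It also covers mixed situations in which some pairs have fixed terms and others choose among finitely many contracts, with no requirement that utility be transferred linearly.

\begin{example}
Let $V=\{v_1,v_2,v_3\}$ carry the uniform matroid of rank two, and join each $v_i$ to its own left vertex.
With the greedy choice function, the induced family is $\{\emptyset,\{v_1\},\{v_2\},\{v_3\},V\}$.
Its lattice is not that of any antimatroid, since the union of two singletons cannot contain a third.
\end{example}

\subsection{Lattices Induced by Markets}
A finite lattice is (upper) \emph{semimodular} if, whenever $y$ covers $x$, the element $y\vee z$ covers or equals $x\vee z$ for every $z$.

\begin{theorem}[Gr\"atzer--Kiss \cite{GK1986}; see also \cite{CS2010}]\label{thm:GK}
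Every finite semimodular lattice has a cover-preserving lattice embedding into a finite geometric lattice.
\end{theorem}

\begin{theorem}\label{thm:lattice}
For a finite lattice $L$, the following are equivalent, where the matroid may depend on $L$ and families are ordered by inclusion.
\begin{itemize}
\item[(a)] $L$ is semimodular.
\item[(b)] $L$ is isomorphic to the family induced by a stable matching instance.
\item[(c)] $L$ is isomorphic to the family induced by a weighted matching instance.
\item[(d)] $L$ is isomorphic to the family induced by a market.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and embed $L$ by Theorem~\ref{thm:GK}.
The interval above the image of the least element is geometric, so it is the lattice of flats of a simple matroid.
The image of $L$ is an antimatroid of flats in this matroid, and Theorem~\ref{thm:rep} gives (b) and (c).
Each of these implies (d), by Propositions~\ref{prop:sm} and~\ref{prop:mm}.

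Assume (d).
By Theorem~\ref{thm:induce}, we may identify $L$ with an antimatroid of flats $\cF$, whose lattice join is $\vee$.
Let $Y$ cover $X$ in $\cF$, and take a chain $\emptyset=Y_0\subset\dots\subset Y_k=Y$ in $\cF$ with $r(Y_i)=i$.
The members $X\vee Y_i$ lead from $X$ to $Y$ in rank steps of at most one, so $r(Y)=r(X)+1$.
Consequently $r(Y\vee Z)\le r(X\vee Z)+1$ for every $Z\in\cF$, which proves (a).
\end{proof}

\section{Concluding Remark}
Stable matchings and maximum-weight matchings induce antimatroids for a common reason, and their worst-case representation sizes have the same order.
The constant in our lower bound is very small, and we have not determined the correct leading constant.
The proof of that bound also counts ordinary instances, so it does not apply to markets with arbitrarily many parallel edges.
We do not know how many left vertices such markets need in order to induce every antimatroid on $n$ elements.

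\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{On the Number of Induced Families}
\begin{proposition}\label{prop:count}
On a fixed $n$-element right side, the ordinary instances with at most $L\ge1$ left vertices induce at most $2^{O(n^2L\log(L+1))}$ different families.
\end{proposition}
\begin{proof}
After adding isolated vertices, we may assume that $U=\{1,\dots,L\}$.
For stable matchings, each left vertex has at most $(n+1)^n$ possible lists, and each right vertex has at most $L!$ orders on its edges.
This gives at most $((n+1)L)^{nL}$ induced maps.

For weighted matchings, complete the graph with edges of generic negative weights.
No heaviest matching uses them.
The complete graph has at most $(L+1)^n$ matchings, so the equations $w(M)=w(M')$ for $M\ne M'$ define at most $H=(L+1)^{2n}$ hyperplanes in $\mathbb R^{nL}$.
The induced map is constant on each cell of their complement, and there are at most $\sum_{i=0}^{nL}\binom Hi\le(H+1)^{nL}$ cells.
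\end{proof}

\section{On the Covering Family}\label{app:cover}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use the random construction of covering designs from \cite{ES1974}.
For $\lambda\le i\le\lambda+q$, a uniformly random $(i+d)$-subset of $C$ contains a given $i$-set with probability $\pi_i\coloneqq\binom{i+d}i/\binom ci$.
Take $\lceil(d\ln n)/\pi_i\rceil$ such subsets independently.
Each $i$-set is missed with probability at most $n^{-d}\le1/\binom{i+d}i$, so in some outcome at most $1/\pi_i$ of them are missed.
Covering these one at a time, we obtain a family $\cQ_i$ of at most $(d\ln n+2)/\pi_i$ sets of size $i+d$ such that every $i$-set lies in one of them.

Let $\cQ\coloneqq\bigcup_i\cQ_i$.
Since $\binom{i+d}i\ge2^d$, we have $|\cQ|\le(q+1)(d\ln n+2)2^{c-d}\le n2^{c-d}$.
Let $\varphi(Z)$ be the least $i$ such that $Z$ lies in a member of $\cQ_i$, or $\lambda+q+1$ if there is no such $i$.
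Then $\varphi$ is nondecreasing and (a) holds.

For $\lambda<h\le\lambda+q$, the fraction of $h$-sets $Z$ with $\varphi(Z)<h$ is at most
\begin{align*}
\sum_{i=\lambda}^{h-1}|\cQ_i|\frac{\binom{i+d}h}{\binom ch}
&\le(d\ln n+2)\sum_{i=\lambda}^{h-1}\ \prod_{s=i}^{h-1}\frac{i+d-s}{c-s}\\
&\le(d\ln n+2)\sum_{a\ge1}\Bigl(\frac{3d}c\Bigr)^a=O\Bigl(\frac{d^2\log n}n\Bigr)=o(1).
\end{align*}
Together with (a), this proves (b).
\end{proof}

\end{document}
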